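\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
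\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Complexity Dichotomy for Linear Programs with Parametric Constraint Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boveroux, Carvalho, Lodi and Louveaux considered linear programs with constraint matrix $A+\lambda D$ and proved that the decision versions of minimizing and maximizing the optimal value over an interval of $\lambda$ are NP-complete.
We determine the complexity of both problems for every perturbation matrix $D$.
They are polynomially solvable if $D$ has rank one or entries of a single sign.
For every other fixed matrix, padded with zeros, they are strongly NP-complete and cannot be approximated within any factor unless $\mathrm{P}=\mathrm{NP}$.
This holds even if the remaining coefficients lie in $\{-1,0,1\}$ and the optimal value is finite and continuous in $\lambda$.
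Without padding, any efficiently computable family containing one such matrix of each size makes both problems NP-complete and W[1]-hard in the number of variables or of constraints.
Under the Exponential Time Hypothesis, enumerating bases is then optimal up to a constant factor in the exponent.
Finally, we extend the dichotomy to every fixed polytope of perturbations. With two parameters, the minimum can be easy while the maximum is hard.
\end{abstract}

\section{Introduction}
A basic question in parametric linear programming is how far the optimal value can move when a parameter ranges over an interval.
If the parameter enters only the objective or only the right-hand side, both extremes are easy to compute.
We are concerned with a parameter in the constraint matrix.
Given $A,D\in\Q^{m\times n}$, $\bb\in\Q^m$, $\bc\in\Q^n$ and $\Lambda=[\lambda_1,\lambda_2]$, the \emph{value function} is defined for $\lambda\in\Lambda$ by
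\begin{equation*}
\begin{aligned}
f(\lambda)\;=\;\min_{\bx\in\R^n}\quad&\bc^\top\bx\\
\text{s.t.}\quad&(A+\lambda D)\bx\le\bb,\\
&\bx\ge\zero.
\end{aligned}
\tag{$\mathcal P(\lambda)$}
\end{equation*}
Boveroux, Carvalho, Lodi and Louveaux~\cite{BCLL} proved that comparing the minimum or the maximum of $f$ with a threshold is NP-complete.
They also gave three tractable cases: $D$ has entries of one sign, a single non-zero row, or a single non-zero column.

In an application, $D$ is dictated by the model, since it records which coefficients depend on the uncertain quantity.
It is therefore natural to ask whether a \emph{given} $D$ makes the problem hard.
For example, suppose that the non-zero part of $D$ is one of
\[
\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\begin{pmatrix}1&1\\1&-10^{-6}\end{pmatrix}.
\]
None of these is covered by the algorithms or the reductions of~\cite{BCLL}.
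Our classification shows that the first is tractable and that the other two are strongly NP-hard.

\subsection{Related work}
We draw on sensitivity analysis, on the complexity of bilevel and nonconvex optimization, and on extended formulations.

In sensitivity analysis, Zuidwijk~\cite{Zuidwijk} describes $f$ one basis at a time, and Istace et al.~\cite{Istace} study how the optimal solutions move.
The closest work to ours is~\cite{BCLL}, which reduces from Matsui's linear multiplicative programs~\cite{Matsui}.
Its hard instances use one particular matrix with three non-zero entries, or the negative transpose of that matrix.
Their coefficients are exponentially large, and their value functions are infinite on part of the interval.
Rank-one dependence on a parameter is known to be helpful for interval linear systems~\cite{Popova}.
Our algorithm for that case is an elementary sign splitting in the tradition of Oettli and Prager~\cite{OP}; the substance of the dichotomy is on the hardness side.

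In bilevel optimization, Sugishita and Carvalho~\cite{SC} prove NP-completeness with a single upper-level variable by letting the follower extract its digits.
We also store a combinatorial choice in the digits of one number.
However, their leader has a separate objective with which to inspect the digits, whereas we can use only the lower-level optimal value.
Pardalos and Vavasis~\cite{PV} show that one concave direction makes quadratic programming NP-hard.
W[1]-hardness in the number of variables is proved for norm maximization in~\cite{KKW} and for related quadratic problems in~\cite{AH}, using a growing number of concave directions.
For membership in NP we follow the basis certificates of~\cite{Buchheim,BCLL}.
Junges et al.~\cite{JKPW} prove an analogous upper bound for Markov decision processes with a fixed number of parameters.

Describing a polygon with many edges by repeated reflections is an idea of Ben-Tal and Nemirovski~\cite{BN}.
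It was developed by Kaibel and Pashkovich~\cite{KP} and applied to integer points on a parabola by Bogomolov et al.~\cite{BFMP}.
The deformed products of Amenta and Ziegler~\cite{AZ} give large planar shadows in low dimension.
Our reduction uses a folding of this kind, perturbed so that the edges of the polygon record the errors of all candidate solutions of a $k$-SUM instance.

\subsection{Our contributions}
Section~\ref{sec:statement} divides all matrices into \emph{tame} ones, which have rank at most one or entries of one sign, and \emph{wild} ones.
In Section~\ref{sec:complexity}, we prove that this division is the exact boundary of tractability unless $\mathrm P=\mathrm{NP}$.
This strengthens the main theorem of~\cite{BCLL} in three ways.
First, hardness holds for every wild matrix.
Second, it is strong hardness with a gap, on instances that are feasible and bounded for every $\lambda$.
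Third, it comes with running-time lower bounds that match basis enumeration up to a constant factor in the exponent.
In Section~\ref{sec:polytopes}, we classify both problems for every fixed polytope of perturbation matrices.
Section~\ref{sec:conclusion} lists some open questions.

\section{Problem statement}\label{sec:statement}
Throughout, $\lambda_1<\lambda_2$ are rational, $L$ is the encoding length of the instance, and inequalities between vectors or matrices are entrywise.
We set $f(\lambda)=+\infty$ if $\mathcal P(\lambda)$ is infeasible and $f(\lambda)=-\infty$ if it is unbounded.
As in~\cite{BCLL}, the \emph{min--min} problem asks for $\inf_\Lambda f$ and the \emph{max--min} problem asks for $\sup_\Lambda f$.

\begin{definition}
A matrix $D$ is \emph{tame} if $\rank D\le1$, or $D\ge0$, or $D\le0$. Otherwise it is \emph{wild}.
A \emph{padding} of a matrix is obtained by appending any number of zero rows and zero columns.
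\end{definition}

\subsection{Auxiliary reformulations}
We write the dual of $\mathcal P(\lambda)$ as the minimization problem
\[
f^*(\lambda)=\min\left\{\bb^\top\by \;\middle|\; -(A+\lambda D)^\top\by\le\bc,\ \by\ge\zero\right\}.
\]
It has the same form as $\mathcal P(\lambda)$, with perturbation matrix $-D^\top$. This matrix is tame exactly when $D$ is.

\begin{lemma}\label{lem:dual}
Fix $\lambda$ and $K\in\Q$.
\begin{enumerate}
\item $f(\lambda)\le K$ if and only if the system $(A+\lambda D)\bx\le\bb$, $\bc^\top\bx\le K$, $\bx\ge\zero$ is solvable.
\item $\mathcal P(\lambda)$ is infeasible if and only if the system
\begin{equation}\label{eq:farkas}
-(A+\lambda D)^\top\by\le\zero,\qquad \bb^\top\by\le-1,\qquad \by\ge\zero
\end{equation}
is solvable. If $\mathcal P(\lambda)$ is feasible, then $f(\lambda)=-f^*(\lambda)$.
\item $f(\lambda)\ge K$ if and only if~\eqref{eq:farkas} is solvable or $f^*(\lambda)\le-K$.
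\end{enumerate}
\end{lemma}
\begin{proof}
A feasible linear program is unbounded or attains its optimum, which gives (i). Assertion (ii) is Farkas' lemma together with strong duality, and it implies (iii).
\end{proof}

\section{Complexity}\label{sec:complexity}
For a threshold $K\in\Q$, the two decision problems are
\begin{align}
&\exists\lambda\in\Lambda:\ f(\lambda)\le K,\tag{D-min}\label{Dmin}\\
&\exists\lambda\in\Lambda:\ f(\lambda)\ge K.\tag{D-max}\label{Dmax}
\end{align}
Our main result is the following dichotomy.

\begin{theorem}\label{thm:main}
Fix a rational matrix $D_0$ and an interval $\Lambda$, and consider the instances in which $D$ is a padding of $D_0$.
\begin{enumerate}
\item If $D_0$ is tame, then \ref{Dmin} and \ref{Dmax} are solvable in polynomial time. This remains true if $D_0$ and $\Lambda$ are part of the input.
\item If $D_0$ is wild, then \ref{Dmin} and \ref{Dmax} are strongly NP-complete. Moreover, it is NP-hard to distinguish
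\[
\min_\Lambda f=0\ \text{ from }\ \min_\Lambda f\ge1,
\qquad\text{and}\qquad
\max_\Lambda f\ge1\ \text{ from }\ \max_\Lambda f=0.
\]
This holds even if $A$, $\bb$, $\bc$ have entries in $\{-1,0,1\}$, each row of $A$ has at most three non-zero entries, and $f$ is finite, nonnegative and continuous on $\Lambda$.
\end{enumerate}
\end{theorem}

In case (ii), no polynomial-time algorithm approximates either extremum within any factor unless $\mathrm P=\mathrm{NP}$.
The next theorem dispenses with the padding and determines the order of the exponent in the running time.
We write ETH for the Exponential Time Hypothesis~\cite{IPZ}.

\begin{theorem}\label{thm:time}
Problems \ref{Dmin} and \ref{Dmax} can be decided in time $\binom{m+n}{n}L^{O(1)}$.
Conversely, fix $\Lambda$ and any wild matrices $D_{m,n}\in\Q^{m\times n}$, $m,n\ge2$, computable in time polynomial in $m+n$.
On the instances with $D=D_{m,n}$, each of the two problems
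\begin{enumerate}
\item is NP-complete;
\item is W[1]-hard with parameter $n$, and also with parameter $m$;
\item cannot be decided in time $2^{o(m+n)}L^{O(1)}$, $g(n)L^{o(n)}$ or $g(m)L^{o(m)}$, for any function $g$, unless ETH fails.
\end{enumerate}
\end{theorem}

Section~\ref{sec:construction} sets up a construction from which Sections~\ref{sec:min} and~\ref{sec:max} derive the two reductions.
Sections~\ref{sec:np} and~\ref{sec:tame} give the algorithms, and Section~\ref{sec:proofs} assembles the proofs.

\subsection{A common construction}\label{sec:construction}
We reduce from $k$-SUM in the following form.
The input consists of integers $k\ge1$, $N\ge2$, $T\ge0$, and integers $w_{i,a}\ge0$ for $1\le i\le k$ and $0\le a<N$.
For $\ba\in\{0,\dots,N-1\}^k$, let
\[
\varphi(\ba)=\Big(\sum_{i=1}^kw_{i,a_i}-T\Big)^2 .
\]
The answer is YES if $\varphi(\ba)=0$ for some $\ba$. Otherwise, $\varphi(\ba)\ge1$ for all $\ba$.

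\subsubsection{Reduction to two rows and two columns}
We first locate a small submatrix of $D$ that will carry the reduction.

\begin{lemma}\label{lem:core}
Let $D$ be wild. After permuting its rows and columns, its upper left $2\times2$ block $H$ is nonsingular and there is $\bu^\circ\in\Q^2$ with
\begin{equation}\label{eq:core}
\bu^\circ\ge\one,\qquad (H\bu^\circ)_1\ge1,\qquad (H\bu^\circ)_2\le-1 .
\end{equation}
The permutations and $\bu^\circ$ can be found in polynomial time.
\end{lemma}
\begin{proof}
We claim that there are linearly independent rows $\bd,\bd'$ of $D$ and a vector $\bx>\zero$ with $(\bd\bx)(\bd'\bx)<0$.
Suppose not, and take any two independent rows $\bd,\bd'$.
If $\bd$ had entries of both signs, the set $\{\bx>\zero\mid\bd\bx=0\}$ would be a nonempty relatively open subset of a hyperplane.
By independence, it would contain a point with $\bd'\bx\ne0$, and near that point the product would take both signs.
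Thus each of $\bd,\bd'$ has entries of one sign, and $\bx=\one$ shows that the two signs agree.
Since $\rank D\ge2$, we can fix two independent rows, and every non-zero row is independent of at least one of them.
Hence $D\ge0$ or $D\le0$, a contradiction.

Order the two rows so that $\bd\bx>0>\bd'\bx$, and let $M$ be the $2\times n$ matrix that they form.
The map $\bx\mapsto M\bx$ is open. After moving $\bx$ slightly, we may therefore assume that $M\bx$ is not a multiple of any column of $M$.
By Carath\'eodory's theorem for cones, $M\bx$ is then a positive combination of two linearly independent columns.
These columns form $H$, and a multiple of the coefficient vector satisfies~\eqref{eq:core}.
To find $H$ and a rational $\bu^\circ$, solve the linear system~\eqref{eq:core} for each nonsingular $2\times2$ submatrix, with its rows in either order.
\end{proof}

Next, we show that the other entries of $D$ can be scaled away.
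A \emph{system over $H$} is a rational system
\begin{equation}\label{eq:system}
(B+\lambda F)\bz\le\bg
\end{equation}
in variables $\bz\ge\zero$, where $F$ is a padding of $\diag(\omega_1,\omega_2)H$ for some rational $\omega_1,\omega_2>0$.
It comes with two rational numbers $U\ge1$ and $0<\kappa\le1$.
We call $\lambda\in\Lambda$ \emph{accepted} if~\eqref{eq:system} has a solution $\bz\ge\zero$ with $\|\bz\|_1\le U$.
We call it \emph{rejected} if every $\bz\ge\zero$ violates some row of~\eqref{eq:system} by at least $\kappa$.

\begin{lemma}\label{lem:absorb}
Let $D\in\Q^{m\times n}$ have upper left block $H$.
Given a system over $H$ with fewer than $m$ rows and fewer than $n$ variables, one can compute in polynomial time $A,\bb,\bc$ with the following properties.
The value function $f$ of $(A,D,\bb,\bc)$ is finite, nonnegative and continuous on $\Lambda$.
It satisfies $f(\lambda)=0$ if $\lambda$ is accepted, and $f(\lambda)\ge1$ if $\lambda$ is rejected.
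\end{lemma}
\begin{proof}
Add unused variables, rows $0\le0$, and a last row $\one^\top\bz\le U$, so that~\eqref{eq:system} has $m$ rows and $n-1$ variables.
Accepted values remain accepted, and rejected values remain rejected. Put
\begin{gather*}
e=\frac{\kappa}{8U+12},\qquad
\sigma=\frac{e}{(1+\omega_1+\omega_2)(1+|\lambda_1|+|\lambda_2|)(1+\max_{i,j}|D_{ij}|)},\\
\Omega=\diag(\omega_1,\omega_2,\sigma,\dots,\sigma)\in\Q^{m\times m},\qquad
\Gamma=\diag(1,1,\sigma,\dots,\sigma)\in\Q^{n\times n}.
\end{gather*}
Then $\Omega D\Gamma=[F\mid\zero]+\Delta$, where $|\lambda\Delta_{ij}|\le e$ for all $i,j$ and all $\lambda\in\Lambda$.
Let $f(\lambda)$ be the minimum of $\zeta$ over all $(\bz,\zeta)\ge\zero$ with
\begin{equation}\label{eq:penalty}
(B+\lambda F)\bz-\frac\kappa4\zeta\one+\lambda\Delta\begin{pmatrix}\bz\\ \zeta\end{pmatrix}\le\bg+\frac\kappa4\one .
\end{equation}
Substituting $\bx=\Gamma(\bz,\zeta)$ and multiplying by $\Omega^{-1}$ turns this program into $\mathcal P(\lambda)$, with the given $D$ and with
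\[
A=\Omega^{-1}\big[B\mid-\tfrac\kappa4\one\big]\Gamma^{-1},\qquad
\bb=\Omega^{-1}\big(\bg+\tfrac\kappa4\one\big),\qquad
\bc=(0,\dots,0,1/\sigma)^\top .
\]
Since $e<\kappa/4\le1/4$, the last row of~\eqref{eq:penalty} implies
\begin{equation}\label{eq:bound}
\|\bz\|_1\le2U+1+\zeta .
\end{equation}

In every row, the coefficient of $\zeta$ is at most $e-\kappa/4<0$.
Hence some point $(\zero,\zeta_0)$ is feasible for all $\lambda\in\Lambda$, and $0\le f\le\zeta_0$.
For the same reason, the least feasible $\zeta$ is a continuous function of $(\bz,\lambda)$.
By~\eqref{eq:bound}, $f(\lambda)$ is the minimum of this function over the fixed compact set $\{\bz\ge\zero\mid\|\bz\|_1\le2U+1+\zeta_0\}$. Thus $f$ is continuous.

If $\lambda$ is accepted, with solution $\bz$, then $(\bz,0)$ satisfies~\eqref{eq:penalty} because $eU\le\kappa/4$.
Conversely, suppose that $(\bz,\zeta)$ is feasible with $\zeta\le1$.
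By~\eqref{eq:bound}, the term involving $\Delta$ has entries of absolute value at most $e(2U+3)=\kappa/4$.
So $\bz$ violates no row of~\eqref{eq:system} by more than $3\kappa/4$, and $\lambda$ is not rejected.
\end{proof}

\subsubsection{A folded parabola}
We now encode the $N^k$ tuples $\ba$ along a parabola, using $O(k)$ variables and $O(kN)$ inequalities. Let
\[
W=1+T+\sum_{i=1}^k\max_aw_{i,a},\qquad \varepsilon=\frac1{9W^2},\qquad R_i=2N^i\quad(0\le i\le k),
\]
and put $\rho=R_k-1$ and $V=\rho^2+W+2$. For $1\le i\le k$ and $0\le a<N$, define
\[
\psi_{i,a}(t)=(2a+1-N)R_{i-1}+(-1)^at,\qquad
\Psi_\ba=\psi_{k,a_k}\circ\dots\circ\psi_{1,a_1}.
\]
The $N$ intervals $\psi_{i,a}([-R_{i-1},R_{i-1}])$ tile $[-R_i,R_i]$, and each $\psi_{i,a}$ preserves the parity of integers. By induction,
\begin{equation}\label{eq:odd}
\text{every odd integer in $[-\rho,\rho]$ equals $\Psi_\ba(1)$ or $\Psi_\ba(-1)$ for some $\ba$.}
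\end{equation}
Let $Z_i$ be the set of integers of absolute value less than $R_i$. Then $Z_0=\{-1,0,1\}$ and $\psi_{i,a}(Z_{i-1})\subseteq Z_i$.
For $\theta,t\in Z_{i-1}$ and $a\ne a'$, we have
\begin{equation}\label{eq:sep}
\big(\psi_{i,a}(\theta)-\psi_{i,a'}(t)\big)^2\ge(\theta-t)^2+1 .
\end{equation}
To see this, note that $|\theta+t|+|\theta-t|=2\max\{|\theta|,|t|\}<2R_{i-1}$.
If $|a-a'|=1$, the two images are at distance at least $2R_{i-1}-|\theta+t|>|\theta-t|$.
If $|a-a'|\ge2$, their distance is at least $4R_{i-1}-|\theta|-|t|>|\theta-t|$.
Integrality gives~\eqref{eq:sep}.

Introduce $3k+2$ real variables $t_0,\dots,t_k$, $v_0,\dots,v_k$, $r_0,\dots,r_{k-1}$, and set $r_k=0$.
Fix $\eta\in\{-\varepsilon,\varepsilon\}$, and let $\Theta$ be either $\{0\}$ or $\{-1,1\}$.
For real numbers $\theta,s,\mu$, define the following affine functions of the variables:
\[
E_i(\theta,s)=v_i-2\theta t_i+\theta^2+\eta(s^2-2sr_i),\qquad
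E(\mu)=v_k-2\mu t_k+\mu^2 .
\]
The polyhedron $Q(\eta,\Theta)$ is given by
\begin{align}
E_0(\theta,-T)&\ge0\qquad(\theta\in\Theta),\label{eq:base}\\
E_i\big(\psi_{i,a}(\theta),\,s+w_{i,a}\big)-E_{i-1}(\theta,s)&\ge0,\label{eq:step}
\end{align}
where~\eqref{eq:step} is imposed for $1\le i\le k$, $0\le a<N$, $\theta=\pm(R_{i-1}-1)$ and $s=\pm W$.
There are at most $4kN+2$ inequalities.

\begin{lemma}\label{lem:fold}
Let $\ba\in\{0,\dots,N-1\}^k$.
\begin{enumerate}
\item If a point violates no inequality of $Q(\eta,\Theta)$ by more than $\nu\ge0$, then
\[
E\big(\Psi_\ba(\theta)\big)\ge-\eta\varphi(\ba)-(k+1)\nu\qquad\text{for all }\theta\in\Theta .
\]
\item For each $\tau\in Z_0\setminus\Theta$, the polyhedron $Q(\eta,\Theta)$ contains a point with coordinates in $[-V,V]$ such that
\[
t_k=\Psi_\ba(\tau),\qquad v_k=t_k^2-1-\eta\varphi(\ba).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The terms $\theta^2$ and $\eta s^2$ cancel in the left-hand side of~\eqref{eq:step}, so it is affine in $(\theta,s)$.
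It is at least $-\nu$ at the four corners of the rectangle $|\theta|\le R_{i-1}-1$, $|s|\le W$, and hence on the whole rectangle.
Starting from $\theta_0=\theta\in\Theta$ and $s_0=-T$, put $\theta_i=\psi_{i,a_i}(\theta_{i-1})$ and $s_i=s_{i-1}+w_{i,a_i}$.
Then $\theta_i\in Z_i$ and $|s_i|\le W$, so
\[
E_0(\theta_0,s_0)\ge-\nu,\qquad E_i(\theta_i,s_i)-E_{i-1}(\theta_{i-1},s_{i-1})\ge-\nu\quad(1\le i\le k).
\]
Summing gives the claim, since $E_k(\theta_k,s_k)=E(\Psi_\ba(\theta))+\eta\varphi(\ba)$.

(ii) Let $\delta=-1-\eta\varphi(\ba)$ and set
\[
t_0=\tau,\qquad t_i=\psi_{i,a_i}(t_{i-1}),\qquad r_i=-\sum_{j>i}w_{j,a_j},\qquad v_i=t_i^2+\eta r_i^2+\delta .
\]
Then $t_i\in Z_i$, $|r_i|\le W$, $|v_i|\le\rho^2+2$, and
\[
E_i(\theta,s)=\delta+(\theta-t_i)^2+\eta(s-r_i)^2 .
\]
For $\theta\in\Theta$ we have $|\theta-\tau|=1$, and $(-T-r_0)^2=\varphi(\ba)$. Thus~\eqref{eq:base} holds with equality.
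The left-hand side of~\eqref{eq:step} equals
\[
\Big[\big(\psi_{i,a}(\theta)-\psi_{i,a_i}(t_{i-1})\big)^2-(\theta-t_{i-1})^2\Big]
+\eta\Big[(s+w_{i,a}-r_i)^2-(s-r_{i-1})^2\Big].
\]
If $a=a_i$, both brackets vanish.
Otherwise, the first bracket is at least $1$ by~\eqref{eq:sep}, and the second has absolute value at most $9W^2=1/|\eta|$.
So~\eqref{eq:step} holds in both cases.
\end{proof}

\subsubsection{The parametric constraints}
It remains to express a condition $E(\mu)\le-\gamma$ with the two rows of $H$. The rational constant $\gamma$ will be chosen later.
Let $\mu=\alpha+\beta\lambda$, with $\beta>0$, map $\Lambda$ onto $[-\rho,\rho]$.
With $H$ and $\bu^\circ$ from Lemma~\ref{lem:core}, define linear forms on $\R^2$ by
\[
p(\bu)=\frac{(H\bu)_1}{(H\bu^\circ)_1},\qquad q(\bu)=\frac{(H\bu)_2}{(H\bu^\circ)_2}.
\]
Since $H$ is nonsingular, there is a unique $\bu'$ with $p(\bu')=0$ and $q(\bu')=1$. Put $C=\rho(1+\|\bu'\|_1)$.
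The system $\Sigma(\eta,\Theta,\gamma)$ consists of
\begin{align}
\mu\,p(\bu)-t_k&\le0,\label{eq:p1}\\
v_k+\gamma+Ct_k-\mu\,C\,q(\bu)&\le0,\label{eq:p2}\\
1-p(\bu)&\le0,\label{eq:p3}
\end{align}
followed by the inequalities of $Q(\eta,\Theta)$.
Its first two variables are $\bu\ge\zero$, and $t_k$ is replaced everywhere by $C(q(\bu)-p(\bu))$.
Each of the other $3k+1$ variables of $Q(\eta,\Theta)$ is written as a nonnegative variable minus $V$.

The parameter occurs only in~\eqref{eq:p1} and~\eqref{eq:p2}, where its coefficient matrix is $\diag(\omega_1,\omega_2)H$ with
\[
\omega_1=\beta/(H\bu^\circ)_1>0,\qquad \omega_2=-\beta C/(H\bu^\circ)_2>0 .
\]
Thus $\Sigma(\eta,\Theta,\gamma)$ is a system over $H$ with $3k+3$ variables and at most $4kN+5$ rows. We equip it with
\[
U=2\|\bu^\circ\|_1+2V(3k+1),\qquad \kappa=\frac{\varepsilon}{k+2+2C+\rho^2}.
\]
All of these data are computable in polynomial time.

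\begin{lemma}\label{lem:param}
Let $\lambda\in\Lambda$ and $\mu=\alpha+\beta\lambda$.
\begin{enumerate}
\item If $Q(\eta,\Theta)$ contains a point with coordinates in $[-V,V]$, $t_k=\mu$ and $v_k\le\mu^2-\gamma$, then $\lambda$ is accepted.
\item If a point violates none of \eqref{eq:p1}--\eqref{eq:p3} by more than $\nu\ge0$, then
$E(\mu)\le-\gamma+(1+2C+\rho^2)\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $\bu=\bu^\circ+(\mu/C)\bu'$. Then $\zero\le\bu\le2\bu^\circ$, $p(\bu)=1$ and $C(q(\bu)-p(\bu))=\mu$.
Inequalities~\eqref{eq:p1} and~\eqref{eq:p3} are tight, and~\eqref{eq:p2} reads $v_k+\gamma-\mu^2\le0$.
The shifted variables lie in $[0,2V]$, so the solution has $\ell_1$-norm at most $U$.

(ii) Multiply the left-hand sides of \eqref{eq:p1}, \eqref{eq:p2} and \eqref{eq:p3} by $C+\mu$, $1$ and $\mu^2$, respectively, and add.
Since $Cq(\bu)=t_k+Cp(\bu)$, the result is $E(\mu)+\gamma$.
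The multipliers are nonnegative, and their sum is at most $1+2C+\rho^2$.
\end{proof}

\subsection{NP-hardness of the min--min problem}\label{sec:min}
\begin{theorem}\label{thm:min}
Suppose we are given a $k$-SUM instance, an interval $\Lambda$, and a wild $D\in\Q^{m\times n}$ with $m\ge4kN+6$ and $n\ge3k+4$.
One can compute in polynomial time $A,\bb,\bc$ such that $f$ is finite, nonnegative and continuous on $\Lambda$, with $\min_\Lambda f=0$ for a YES-instance and $\min_\Lambda f\ge1$ for a NO-instance.
\end{theorem}
\begin{proof}
Permute $D$ as in Lemma~\ref{lem:core}, apply Lemma~\ref{lem:absorb} to $\Sigma(-\varepsilon,\{-1,1\},1)$, and undo the permutations.

Suppose that $\varphi(\ba)=0$. Lemma~\ref{lem:fold}(ii) with $\tau=0$ gives a point with $t_k=\Psi_\ba(0)$ and $v_k=t_k^2-1$.
By Lemma~\ref{lem:param}(i), the value of $\lambda$ with $\mu=\Psi_\ba(0)$ is accepted. Hence $\min_\Lambda f=0$.

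Now suppose that $\varphi\ge1$ everywhere. Fix $\lambda\in\Lambda$ and a point that violates no row of the system by more than $\nu\ge0$.
By~\eqref{eq:odd} and Lemma~\ref{lem:fold}(i), $E(j)\ge\varepsilon-(k+1)\nu$ for every odd $j\in[-\rho,\rho]$.
As $\rho$ is odd, $\mu$ lies between two such integers $j$ and $j+2$.
The function $E$ is a monic quadratic, so at $\mu$ it lies below its chord over $[j,j+2]$ by $(\mu-j)(j+2-\mu)\le1$.
Together with Lemma~\ref{lem:param}(ii), this gives
\[
\varepsilon-1-(k+1)\nu\le E(\mu)\le-1+(1+2C+\rho^2)\nu .
\]
Therefore $\nu\ge\kappa$. Every $\lambda$ is rejected, and $\min_\Lambda f\ge1$.
\end{proof}

\subsection{NP-hardness of the max--min problem}\label{sec:max}
Dualizing Theorem~\ref{thm:min} would give hard max--min instances with few constraints and many variables.
To obtain instances with few variables, we reverse the sign of $\eta$ and exchange the roles of $\{0\}$ and $\{-1,1\}$.

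\begin{theorem}\label{thm:max}
Under the hypotheses of Theorem~\ref{thm:min}, one can compute in polynomial time $A,\bb,\bc$ such that $f$ is finite, nonnegative and continuous on $\Lambda$, with $\max_\Lambda f\ge1$ for a YES-instance and $\max_\Lambda f=0$ for a NO-instance.
\end{theorem}
\begin{proof}
Proceed as before with the system $\Sigma(\varepsilon,\{0\},\varepsilon)$.

Suppose that $\varphi(\ba)=0$, and choose $\lambda$ with $\mu=\Psi_\ba(0)$.
If a point violates no row by more than $\nu\ge0$, then Lemmas~\ref{lem:fold}(i) and~\ref{lem:param}(ii) give
\[
-(k+1)\nu\le E(\mu)\le-\varepsilon+(1+2C+\rho^2)\nu .
\]
Therefore $\nu\ge\kappa$. This $\lambda$ is rejected, and $f(\lambda)\ge1$.

Now suppose that $\varphi\ge1$ everywhere.
By~\eqref{eq:odd} and Lemma~\ref{lem:fold}(ii), for each odd $j\in[-\rho,\rho]$ there is a point of $Q(\varepsilon,\{0\})$ with coordinates in $[-V,V]$, $t_k=j$ and $v_k\le j^2-1-\varepsilon$.
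For $\mu\in[j,j+2]\subseteq[-\rho,\rho]$, a convex combination of two of these points has $t_k=\mu$ and
\[
v_k\le\mu^2+(\mu-j)(j+2-\mu)-1-\varepsilon\le\mu^2-\varepsilon .
\]
By Lemma~\ref{lem:param}(i), every $\lambda$ is accepted, so $f$ vanishes on $\Lambda$.
\end{proof}

\subsection{Membership in NP}\label{sec:np}
Membership in NP is due to~\cite{BCLL}. We give a short version of the argument because we need to count the certificates and to allow several parameters.

\begin{proposition}\label{prop:np}
Problems \ref{Dmin} and \ref{Dmax} belong to NP and can be decided in time $\binom{m+n}{n}L^{O(1)}$.
The same holds if the constraint matrix is affine in a fixed number of parameters that range over a rational polytope.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:dual}, each problem asks whether one of at most two linear systems is solvable for some parameter value.
Counting sign constraints, each system has $m+n+1$ inequalities in $d\in\{m,n\}$ nonnegative variables.
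If it is solvable, it has a vertex. The certificate names the system and $d$ linearly independent inequalities that are tight at this vertex.

Let $J$ be the determinant of these $d$ rows, viewed as a polynomial in the parameters.
Express the vertex by Cramer's rule, substitute it into all inequalities, multiply them by $J^2$, and add the condition $J^2>0$.
All determinants involved have degree at most $d$ and can be computed in polynomial time by interpolation.
Lemma~\ref{lem:renegar} then decides in polynomial time whether some admissible parameter value satisfies the resulting system.
There are at most $2\binom{m+n+1}{d}\le2(m+n+1)\binom{m+n}{n}$ certificates, and trying all of them gives the time bound.
\end{proof}

\subsection{Tractable cases}\label{sec:tame}
\subsubsection{Uniform sign}
This case is settled in~\cite{BCLL}.
Since $\bx\ge\zero$, increasing entries of the constraint matrix can only shrink the feasible set.
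Hence $f$ is monotone if $D\ge0$ or $D\le0$, and its extrema are $f(\lambda_1)$ and $f(\lambda_2)$.

\subsubsection{Rank one}
\begin{proposition}\label{prop:rankone}
If $\rank D=1$, then two linear programs suffice to compute $\inf_\Lambda f$ and decide \ref{Dmin}, and four suffice to compute $\sup_\Lambda f$ and decide \ref{Dmax}.
\end{proposition}
\begin{proof}
Write $D=\bd\bh^\top$ with rational vectors $\bd,\bh$.
A number $\xi$ equals $\lambda\bh^\top\bx$ for some $\lambda\in\Lambda$ exactly when it lies between $\lambda_1\bh^\top\bx$ and $\lambda_2\bh^\top\bx$.
So $\inf_\Lambda f$ is the smaller of the two values
\[
\min\left\{\bc^\top\bx\;\middle|\;A\bx+\xi\bd\le\bb,\ \ \lambda_i\bh^\top\bx\le\xi\le\lambda_j\bh^\top\bx,\ \ \bx\ge\zero\right\},
\qquad\{i,j\}=\{1,2\}.
\]
A finite infimum is attained, so \ref{Dmin} holds exactly when $\inf_\Lambda f\le K$.

The matrix $-D^\top$ also has rank one. Two linear programs therefore decide whether~\eqref{eq:farkas} is solvable for some $\lambda\in\Lambda$, in which case $f$ takes the value $+\infty$.
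Otherwise $f=-f^*$ on $\Lambda$, and two more linear programs minimize $f^*$.
\end{proof}

\noindent\textbf{Observation:}
Proposition~\ref{prop:rankone} contains the one-row and one-column cases of~\cite{BCLL}, and replaces the bisection used there by an exact computation.
It also covers a single parametric equality constraint, which contributes two opposite rows to $D$.

\subsection{Proofs of the main theorems}\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assertion (i) was proved in Section~\ref{sec:tame}.
For (ii), membership in NP is Proposition~\ref{prop:np}.
Every padding of $D_0$ is wild, and $k$-SUM is NP-hard by Lemma~\ref{lem:ksum}.
Apply Theorem~\ref{thm:min} or~\ref{thm:max} to a sufficiently large padding of $D_0$, and then apply Lemma~\ref{lem:small}, which makes the coefficients small without changing $f$.
With $K=0$ or $K=1$, respectively, all numbers in the instance belong to a fixed finite set.
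\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
The upper bounds are Proposition~\ref{prop:np}.
Theorems~\ref{thm:min} and~\ref{thm:max}, applied to $D_{4kN+6,\,3k+4}$, reduce $k$-SUM in polynomial time to each of the two problems with $n=3k+4$.
We may also apply them to the wild matrix $-D_{3k+4,\,4kN+6}^\top$ and then pass to the dual program.
Its perturbation matrix is $D_{3k+4,\,4kN+6}$ and its value function is $-f$.
This reduces $k$-SUM to each of the two problems with $m=3k+4$.
Assertions (i) and (ii) follow from Lemma~\ref{lem:ksum}.

For (iii), take a Subset Sum instance with $\ell$ integers of $O(\ell)$ bits.
With $k=\ell$ and $N=2$ we have $m+n=O(\ell)$, so Lemma~\ref{lem:ksum}(iii) excludes time $2^{o(m+n)}L^{O(1)}$.
For the other two bounds we use the standard grouping argument (cf.~\cite{PW}).
Fix $k$, split the integers into $k$ groups of size $\lceil\ell/k\rceil$, adding zeros if needed, and list the $N=2^{\lceil\ell/k\rceil}$ subset sums of each group.
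The reductions take time at most $(kN\ell)^{c_0}$, where $c_0$ does not depend on $k$, and this also bounds $L$.
An algorithm with time $g(n)L^{o(n)}$ or $g(m)L^{o(m)}$ would thus solve Subset Sum in time $O(2^{\delta\ell})$ for any prescribed $\delta>0$, once the constant $k$ is large enough.
This again contradicts Lemma~\ref{lem:ksum}(iii).
\end{proof}

\section{Several parameters}\label{sec:polytopes}
Fix a polytope $\cU\subset\R^{m_0\times n_0}$ with rational vertices $D_1,\dots,D_r$.
An instance now consists of $A,\bb,\bc,K$. For $D\in\cU$, padded to the size of $A$, let
\[
f(D)=\min\left\{\bc^\top\bx\;\middle|\;(A+D)\bx\le\bb,\ \bx\ge\zero\right\}.
\]
The problems D-min$(\cU)$ and D-max$(\cU)$ ask whether some $D\in\cU$ has $f(D)\le K$ and $f(D)\ge K$, respectively.

\begin{definition}
Two vertices $D_i,D_j$ form a \emph{lower crease} of $\cU$ if, for some $\bx>\zero$ and $\by>\zero$, the vertices minimizing $\by^\top D\bx$ are exactly $D_i$ and $D_j$.
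\emph{Upper creases} are defined in the same way with maximization.
The \emph{rank} of a crease is the rank of $D_i-D_j$.
\end{definition}

\begin{theorem}\label{thm:polytope}
Problem D-min$(\cU)$ is solvable in polynomial time if every lower crease of $\cU$ has rank one, and is strongly NP-complete otherwise.
The same holds for D-max$(\cU)$ with upper creases.
\end{theorem}

\begin{proof}
Membership in NP follows from Proposition~\ref{prop:np}.

\medskip\noindent\emph{Hardness.}
Let $D_1,D_2$ form a lower crease, witnessed by $(\bx^\circ,\by^\circ)$, and suppose that $G=D_2-D_1$ has rank at least two.
Choose open balls $\cX\ni\bx^\circ$ and $\cY\ni\by^\circ$ of positive vectors such that $\by^\top(D_l-D_1)\bx>0$ on $\cX\times\cY$ for all $l\ge3$.
The polynomial $\by^\top G\bx$ is harmonic and non-zero, and it vanishes at $(\bx^\circ,\by^\circ)$.
By the maximum principle, it takes both signs on $\cX\times\cY$.

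Consider matrices $X$ and $Y$ with two columns each, taken from $\cX$ and $\cY$, and put $H=Y^\top GX$.
The pairs $(X,Y)$ with $H_{11}>0>H_{22}$ form a nonempty open set.
Since $\rank G\ge2$, $\det H$ is a non-zero polynomial in $(X,Y)$.
We can therefore fix rational $X,Y>0$ such that $H$ is wild and $Y^\top(D_l-D_1)X>0$ for all $l\ge3$.

Take a one-parameter instance on $[0,1]$ with data $A',\bb',\bc'$ and value function $f'$, whose perturbation matrix is a padding of $H$.
Let $f(D)$ be the minimum of $\bc'^\top\bz$ subject to
\[
(D-D_1)\bx\le\bs,\qquad
\bx=X\begin{pmatrix}z_1\\z_2\end{pmatrix},\qquad
A'\bz+\begin{pmatrix}Y^\top\bs\\ \zero\end{pmatrix}\le\bb',\qquad \bx,\bz\ge\zero .
\]
After writing the free vector $\bs$ as a difference of nonnegative vectors, this is an instance over $\cU$.
As $Y>0$, we may take $\bs=(D-D_1)\bx$.
So $f(D)$ is the value of the given program with $\lambda H$ replaced by $Y^\top(D-D_1)X$.
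For a convex combination $D=\sum_l\pi_lD_l$, this matrix is at least $\pi_2H$, with equality if $\pi_l=0$ for all $l\ge3$.
Hence $f(D)\ge f'(\pi_2)$, with equality on the segment $[D_1,D_2]$, and the two instances have the same answer.

For an upper crease, the inequalities involving $D_l$, $l\ge3$, are reversed.
Then $f(D)\le f'(\pi_2)$, with equality on the segment, and the construction preserves the answer to \ref{Dmax}.
In both cases, Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:small} give strong NP-hardness.

\medskip\noindent\emph{Tractability.}
Suppose that every lower crease has rank one.
For every pair of vertices whose difference $\bd\bh^\top$ has rank one, remove the hyperplane $\bh^\top\bx=0$ from the open positive orthant of $\R^{n_0}$, and the hyperplane $\bd^\top\by=0$ from that of $\R^{m_0}$.
Each orthant splits into finitely many open convex cells, whose closures are rational cones covering the closed orthant.

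We claim that, for cells $\cX$ and $\cY$, a single vertex $D_{\cX,\cY}$ minimizes $\by^\top D\bx$ on all of $\cX\times\cY$.
On this set, two vertices whose difference has rank one never tie.
Hence, wherever the minimizer is not unique, there are at least three minimizers $D_i,D_j,D_l$, and their differences have rank at least two.
Such a point is a common zero of
\[
\by^\top(D_i-D_j)\bx\qquad\text{and}\qquad\by^\top(D_i-D_l)\bx .
\]
As quadratic forms in $(\bx,\by)$, both have rank at least four, so they are irreducible over $\mathbb C$.
They are not proportional, because three vertices of a polytope are never collinear.
Thus all ties for the minimum lie in an algebraic set of codimension at least two.
The complement of this set in $\cX\times\cY$ is connected and dense.
On the complement, the minimizer is unique and locally constant, hence constant.
By continuity, the claim follows and extends to the closure of $\cX\times\cY$.

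Let $\bx\in\overline{\cX}$ and $\bs\in\R^{m_0}$.
By separation, some $D\in\cU$ satisfies $D\bx\le\bs$ if and only if $\by^\top\bs\ge\min_l\by^\top D_l\bx$ for all $\by\ge\zero$.
By the claim, this is equivalent to
\[
\by^\top\bs\ge\by^\top D_{\cX,\cY}\,\bx\qquad\text{for every cell $\cY$ and every extreme ray $\by$ of $\overline{\cY}$.}
\]
This is a fixed rational linear system in $(\bx,\bs)$.
We apply it to the first $n_0$ variables of the instance and the slacks of its first $m_0$ unperturbed constraints.
Then D-min$(\cU)$ is decided by one linear program for each cell $\cX$.

Finally, by Lemma~\ref{lem:dual}(iii), D-max$(\cU)$ is the disjunction of two instances of D-min$(-\cU^\top)$.
The lower creases of $-\cU^\top$ correspond to the upper creases of $\cU$ and have the same ranks.
\end{proof}

\noindent\textbf{Observation:}
The endpoints of a segment $\{\lambda D_0\mid\lambda\in\Lambda\}$ form a crease, of either kind, exactly when $D_0$ has entries of both signs.
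This recovers the division into tame and wild matrices.
With two parameters, the two problems can differ. The triangle
\[
\cU=\left\{\diag(\lambda,\lambda')\;\middle|\;\lambda,\lambda'\ge0,\ \lambda+\lambda'\le1\right\}
\]
has no lower crease, but $\bx=\by=\one$ exhibits an upper crease of rank two.
So when two coefficients in different rows and columns share an uncertainty budget, the best case is easy to find and the worst case is strongly NP-hard.

\section{Conclusion}\label{sec:conclusion}
Unless $\mathrm P=\mathrm{NP}$, rank one and uniform sign are the only properties of a fixed perturbation matrix that make the extrema of the value function tractable.
Every other matrix contains a $2\times2$ submatrix that already forces the full difficulty of both problems.
For a fixed polytope of perturbations, the complexity is determined by the ranks of its creases.

We leave three questions open.
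The first is the best constant in the exponents of Theorem~\ref{thm:time}.
The second is which families without zero padding give strong NP-hardness, since the scaling in Lemma~\ref{lem:absorb} introduces large numbers.
The third is how the classification changes when the structure of $A$ is restricted as well.

\begin{appendices}
\section{Auxiliary results}

\begin{lemma}\label{lem:ksum}
\leavevmode
\begin{enumerate}
\item The $k$-SUM problem is NP-hard, even for $N=2$.
\item It is W[1]-hard with parameter $k$.
\item Under ETH, there is $\delta>0$ such that Subset Sum with $\ell$ integers of $O(\ell)$ bits cannot be solved in time $O(2^{\delta\ell})$.
\end{enumerate}
\end{lemma}
\begin{proof}
All three facts are known.
For (i), Subset Sum is the case $N=2$, $w_{i,0}=0$.

For (ii), the Perfect Code problem asks for $k$ vertices of a graph whose closed neighborhoods partition the vertex set. It is W[1]-hard~\cite{DF}.
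Read the incidence vector of each closed neighborhood as an integer in base $k+1$, use these integers in each of the $k$ lists, and let $T$ have all digits equal to one.
No carries occur, so the solutions are exactly the perfect codes of size $k$.

For (iii), ETH and the sparsification lemma~\cite{IPZ} give $\delta'>0$ such that 3-SAT with $\ell'$ variables and clauses in total cannot be solved in time $O(2^{\delta'\ell'})$.
The textbook reduction to Subset Sum produces $O(\ell')$ integers of $O(\ell')$ bits.
\end{proof}

The next lemma is the standard simulation of large coefficients by chains of equations; see~\cite{Itai}, and~\cite[Remark~2]{SC} for a similar use.

\begin{lemma}\label{lem:small}
From rational $A,\bb,\bc$ one can compute in polynomial time $A',\bb',\bc'$ with entries in $\{-1,0,1\}$ and at most three non-zero entries in each row of $A'$, such that the following holds.
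For every real matrix $P$ of the size of $A$, with padding $P'$ of the size of $A'$, the programs with data $(A+P,\bb,\bc)$ and $(A'+P',\bb',\bc')$ have the same value.
\end{lemma}
\begin{proof}
We add nonnegative variables and equations of the forms $z=0$, $z=1$, $z=z'$ and $z=z'+z''$ on distinct variables. Each equation is written as two inequalities.
Copying and adding doubles a variable, so binary expansion produces $hz$ from $z$ with $O(1+\log h)$ equations, for any positive integer $h$.
To produce $z/h$, take a new variable $z'$, produce $hz'$, and equate the result with $z$.
Thus every affine function of $\bx$ with nonnegative rational coefficients can be made the value of a variable, and every $\bx\ge\zero$ extends uniquely to the new variables.

In this way, write $(A\bx-\bb)_i=z_i^+-z_i^-$ for $1\le i\le m$, and $\bc^\top\bx=z_0^+-z_0^-$.
Replace the $i$-th constraint by $z_i^+-z_i^-+(P\bx)_i\le0$ and the objective by $z_0^+-z_0^-$.
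\end{proof}

\begin{lemma}[Renegar {\cite[Theorem~1.1]{Renegar}}]\label{lem:renegar}
For a fixed number of real variables, solvability of a system of strict and weak polynomial inequalities with rational coefficients can be decided in time polynomial in the number of inequalities, their degrees and the encoding length of the coefficients.
\end{lemma}
\end{appendices}

\end{document}
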